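# The "Brain-State-in-a-Box" Model with Decay Has a Cubic Threshold for Finding the Nearest Random Prototype

Claude

*Autonomous unpublished manuscript*

A Brain-State-in-a-Box (BSB) network of $N$ neurons is given the Widrow–Hoff (projection) weights for $p$ random hypercube vertices, a fixed decay $0<\theta<1$, and a fixed step size of at most $1/\theta$. Its stimulus is a unit vector of random direction, unrelated to anything it has learned. Let $p\to\infty$, with $N$ at most polynomial in $p$ and at least a constant multiple of $p^3/\log p$. With probability tending to one, the network stops exactly at a learned vertex or its negative, which is a global energy minimum. The reaction time is asymptotic to an explicit multiple of $p/\log p$. The probability of choosing the nearest such vertex is also computed. In the stated range it tends to one if and only if $N\log p/p^3\to\infty$.

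## THE BSB MODEL WITH LEARNED WEIGHTS

The BSB model (Anderson, Silverstein, Ritz, & Jones, 1977) was proposed as an account of categorization. Golden (1986) proved that it descends the energy $-\frac12\mathbf X^TA\mathbf X$, and that a vertex which is a leading eigenvector of $A$ minimizes this energy globally. Three questions remain. Does the state reach a learned vertex? Is that vertex the one most similar to the stimulus? How long does the decision take? They are answered here in the following setting.

Let the prototypes $\mathbf C_1,\dots,\mathbf C_p$ be independent and uniform in $\{-1,1\}^N$. The $2p$ vectors $\pm\mathbf C_a$ are called *learned vertices*. Let $P$ be the orthogonal projection onto their span, which is the limit of autoassociative Widrow–Hoff training from zero weights. Write $[x]_b$ for $x$ clipped to $[-b,b]$, and put $S(x)=[x]_1$. Scalar functions and powers act on vectors entrywise. The model, with a decay term as in Anderson (1995), is

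$$\mathbf X_{k+1}=S(\mathbf X_k+\gamma A\mathbf X_k),\qquad A=P-\theta I,\qquad 0<\theta<1,\quad 0<\gamma\le1/\theta. \tag{1}$$

The stimulus $\mathbf X_0$ is independent of the prototypes and uniform on the unit sphere. The *reaction time* is the first $k$ with $\mathbf X_{k+1}=\mathbf X_k$. The numbers $\theta,\gamma$ are fixed, $p\to\infty$, and

$$\nu_0\,p^3/\log p\le N\le p^{n_0} \tag{2}$$

for arbitrary fixed positive $\nu_0,n_0$.

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define $z$ by $\Pr(|Z|<z)=\theta$, and put

$$\kappa=\frac{2z\phi(z)}{3\theta},\qquad \psi(x)=\frac{[x]_z}{\theta}-x,\qquad \sigma^2=E\psi(Z)^2,$$

$$s=\frac{\sigma}{5\kappa}\sqrt{\frac{p^3}{2N\log p}},\qquad Q(s)=E\,\frac1{\Phi(Z)+e^{s^2/2-sZ}\,\Phi(s-Z)}. \tag{3}$$

The BSB Categorization Theorem below states that, with probability tending to one, the model stops at a learned vertex after $(1+o(1))p/(4\kappa\gamma\theta\log p)$ iterations. It picks the nearest learned vertex with probability $Q(s)+o(1)$.

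## Earlier Analyses

The classical retrieval theorems for associative memories concern cues that agree with one stored vertex on a fixed fraction, above one half, of the neurons (McEliece, Posner, Rodemich, & Venkatesh, 1987; Komlós & Paturi, 1988). Such cues are exponentially rare. Projection weights were studied by Kanter and Sompolinsky (1987), by Dembo (1989), and, for analog neurons, by Marcus, Waugh, and Westervelt (1990). Spurious mixture states (Amit, Gutfreund, & Sompolinsky, 1985) can greatly outnumber the learned ones. I know of no earlier theorem that determines the destination of a typical, unrelated stimulus when the number of prototypes grows.

The closest mathematics comes from statistics. Reduced to the span of the prototypes, Eq. (1) resembles the fixed-point methods of independent component analysis (Hyvärinen, 1999), with neurons in the role of samples. For sparse dictionary learning, Gilboa, Buchanan, and Wright (2019) and Bai, Jiang, and Sun (2019) showed that descent can select the initially largest coordinate. The latter use about $p^4$ samples. Ben Arous, Gheissari, and Jagannath (2021) found the exponent three for quartic signals when every step uses a fresh sample. Ben Arous, Gerbelot, and Piccolo (2024) studied competition among several signals.

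Here the same weights are reused at every step, all $p$ prototypes compete, and each neuron has memory. The clipping function is also sensitive to arithmetic structure in sums of signs. The threshold is obtained with its logarithmic factor and its limiting choice law.

Three borrowed ideas are used. Deleting a few prototypes to gain independence is the cavity, or leave-one-out, method (Mézard, Parisi, & Virasoro, 1987; Chen, Chi, Fan, & Ma, 2019). Arithmetically generic coefficients improve normal approximation (Klartag & Sodin, 2012). The treatment of high frequencies in Lemma 2 is in the manner of Halász (1977).

## Two Estimates for the Learned Feedback

Put

$$\ell=\log p,\quad \omega=\ell^{0.6}/p,\quad h=\gamma\theta,\quad \lambda=1-h,\quad W=\lambda I+\gamma P,\quad r=\theta/z,\quad f(y)=S(y/\theta).$$

Thus $\mathbf X_{k+1}=S(W\mathbf X_k)$, and (2) gives $\sqrt{p/N}\le C\ell^{1/2}/p$. The positive constants $c,C$ depend only on $\theta,\gamma,\nu_0,n_0$. The relation $x\preceq y$ means $x\le C\ell^Cy$, and "w.h.p." means with probability tending to one. Euclidean and operator norms are written $|\cdot|$, and $\|\mathbf X\|=|\mathbf X|/\sqrt N$.

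Let $\Xi$ be the matrix with columns $\mathbf C_a$ and rows $\xi_i$. In an expression containing $\xi$, the symbol $E_N$ averages over these rows, while $E$ and $\Pr$ refer to a fresh uniform $\xi\in\{-1,1\}^p$. Put $\Gamma=E_N\xi\xi^T$ and $M(\mathbf X)=\Gamma^{-1}\Xi^T\mathbf X/N$, so that $P\mathbf X=\Xi M(\mathbf X)$. Write

$$m_k=M(\mathbf X_k)=r_ku_k,\qquad r_k\ge0,\quad |u_k|=1.$$

For any sequence $(m_k)$, define $x_0(\xi)=0$ and $x_{k+1}(\xi)=S(\lambda x_k(\xi)+\gamma\,\xi\cdot m_k)$. For the actual sequence, $|\mathbf X_k(i)-x_k(\xi_i)|\le\lambda^k$.

**LEMMA 1.** *The following hold w.h.p.*

(a) *For all unit $w$ and all $b\ge0$, $\{E_N(|\xi\cdot w|-b)_+^2\}^{1/2}\le2e^{-b^2/4}+C\ell/p$.*

(b) *For every Boolean combination $\Omega$ of four half-spaces, $|(E_N-E)\xi\xi^T1_\Omega|\le\omega$. If $\Pr(\Omega)\le p^{-0.28}$, the bound improves to $p^{-1.1}$.*

(c) *For all $a,k$ and all sequences with $|m_j|\le2$, $|(E_N-E)\xi(a)x_k(\xi)|\le\ell^2/p$.*

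*Proof.* (a) Hoeffding's inequality gives $E(|\xi\cdot w|-b)_+^2\le4e^{-b^2/2}$. The left side of (a) is a convex, $N^{-1/2}$-Lipschitz function of $\Xi$. It therefore exceeds its mean by $t$ with probability at most $e^{-Nt^2/8}$ (Boucheron, Lugosi, & Massart, 2013, Theorem 6.10). Take $t=C\sqrt{p\ell/N}$, and use nets of mesh $1/N$ for $w$ and for $b\in[0,\sqrt p]$.

(b) For a class of sets of VC dimension $O(p)$, each of probability at most $\rho^2\le1$, the expected maximal difference between empirical and true probability is at most

$$C\rho\sqrt{(p/N)\log(e/\rho)}+C(p/N)\log(e/\rho)$$

(Giné & Guillou, 2001, Proposition 2.1). Apply this to the sets $\Omega\cap\{(\xi\cdot w)^2>t\}$ with $|w|=1$ and $\Pr(\Omega)\le\delta$, taking $\rho^2=\min(\delta,2e^{-t/2})$. Integration over $0\le t\le100\ell$ gives $C\delta^{0.4}\sqrt{p/N}+C\ell^2p/N$. By (a) and Hoeffding's inequality, the part of $(\xi\cdot w)^2$ above $100\ell$ contributes $O(\ell^2/p^2)$. Now use Markov's inequality with $\delta=1$ and $\delta=p^{-0.28}$.

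(c) Up to an error $p^{-2}$, the function $x_k$ depends only on the last $O(\ell)$ vectors $m_j$. A net of mesh $p^{-3}$ for these has $e^{O(p\ell^2)}$ points. Apply Hoeffding's inequality at each. Q.E.D.

Assume these conclusions from now on. By (b), $|\Gamma-I|\le\omega$, so $|m_k|\le2$. The diagonal entries in (b) show that the empirical and true probabilities of $\Omega$ differ by at most $\omega$. Integrating (b) along segments shows that the odd function

$$\eta(u)=(E_N-E)\,\xi\,\psi(\xi\cdot u)$$

is $C\omega$-Lipschitz on $\mathbb R^p$. Finally, (a) shows that the coordinate projection $\Theta$ onto any $\delta N$ neurons satisfies

$$|P\Theta|\le C\inf_{b\ge0}\big(b\sqrt\delta+e^{-b^2/4}+\ell/p\big), \tag{4}$$

which is small when $\delta$ is small.

Put $\Sigma_u(t)=\sum_a\sin^2(tu(a))$. Call a unit vector $v$ *generic* if $\Sigma_v(t)\ge c_0\min(t^2,p)$ for $0\le t\le p$, where $c_0$ is a small absolute constant.

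**LEMMA 2.** (a) *A uniform random unit vector is generic with probability at least $1-e^{-cp}$.*

(b) *Let the unit vector $u$ lie within $d\le\sqrt{c_0}/2$ of a generic vector. Then, uniformly in $b>0$,*

$$E\,\xi(a)[\xi\cdot u]_b=u(a)\big\{\alpha+\tfrac23b\phi(b)u(a)^2+O(|u|_\infty^4)\big\}+e(a).$$

*Here $\alpha=\Pr(|Z|<b)+O(|u^3|)$ does not depend on $a$, and $|e|\le C(d^2/p+p^{-2})$.*

(c) *For such $u$ and all $x$ and $\epsilon>0$, $\Pr(|\xi\cdot u-x|\le\epsilon)\le C(\epsilon+d/\sqrt p+1/p)$.*

*Proof.* (a) Write the vector as $g/|g|$, with $g$ standard normal. Outside an event of probability $e^{-cp}$, we have $\sqrt p/2\le|g|\le2\sqrt p$ and $\sum_a\sin^2(\tau g_a)\ge cp\min(\tau^2,1)$ for $0\le\tau\le2\sqrt p$. For $\tau\le1$, count the indices with $1/2\le|g_a|\le1$. For $\tau\ge1$, use Hoeffding's inequality on a grid of small constant mesh, since the square root of the sum is $|g|$-Lipschitz in $\tau$.

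(b) Put $U=|u|_\infty$ and $t_1=\min(p,\sqrt{c_0p}/(2d))$, so that $t_1\ge\sqrt p\ge1/U$. Since $\sqrt{\Sigma_u(t)}$ is $t$-Lipschitz in $u$,

$$\Sigma_u(t)\ge\tfrac14c_0\min(t^2,p)\qquad(0\le t\le t_1). \tag{5}$$

Use the identities

$$[x]_b=\frac2\pi\int_0^\infty\frac{\sin bt\,\sin xt}{t^2}\,dt,\qquad w_a(t):=E\,\xi(a)\sin(t\,\xi\cdot u)=\sin(tu(a))\prod_{a'\ne a}\cos(tu(a')).$$

For $t\le1/U$,

$$w_a(t)=tu(a)\{1+t^2u(a)^2/3+O(t^4U^4)\}\prod_{a'}\cos(tu(a')).$$

The last product lies in $[0,e^{-t^2/2}]$ and equals $e^{-t^2/2}(1+O(t^4|u|_4^4))$. Also $U^4\le|u|_4^4\le|u^3|\le U^2$. Integration gives the main terms.

For $1/U\le t\le t_1$, we have $|w_a(t)|\le Ct|u(a)|e^{-\Sigma_u(t)/2}$. By (5), this range contributes $O(|u(a)|U^4)$.

For $t>t_1$, use $|w(t)|^2\le\Sigma_u(t)e^{1-\Sigma_u(t)}$. If $t_0$ minimizes $\Sigma_u$ on an interval of length $t_1$, then on that interval

$$\Sigma_u(t-t_0)\le2\Sigma_u(t)+2\Sigma_u(t_0)\le4\Sigma_u(t).$$

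By (5), the integral of $|w|$ over the interval is at most $C$. Hence $\int_{t_1}^\infty|w|t^{-2}dt\le Ct_1^{-2}$, which bounds $|e|$.

(c) Esseen's inequality bounds the probability by $C\epsilon\int_0^{1/\epsilon}|Ee^{it\xi\cdot u}|\,dt$. The integrand is at most $e^{-\Sigma_u(t)/2}$. Replace $\epsilon$ by $\max(\epsilon,1/t_1)$ and use (5). Q.E.D.

## A Race Among the Prototypes

The direction $u_k$ will be shown to follow the flow

$$\dot v=V(v),\qquad V(v)=Y(v)-(v\cdot Y(v))\,v,\qquad Y(v)=\kappa v^3+\eta(v) \tag{6}$$

on the unit sphere. Start it at $v(0)=g/|g|$, where $g$ is standard normal and independent of $\Xi$. Put

$$u_*=\sqrt{2\ell/p},\qquad U_*=p^{-0.32},\qquad T=1/(2\kappa u_*^2)=p/(4\kappa\ell).$$

**LEMMA 3.** *W.h.p. there are an index $a_*$ and a time $t_*=(1+o(1))T$ such that $v_{a_*}(t_*)=U_*\operatorname{sgn}g_{a_*}$ and the following hold for $t\le t_*$.*

(a) *$|v(t)|_\infty\le\max\{(1+o(1))U(t),\,21u_*\}$, where $U(t)=\{U_*^{-2}+2\kappa(t_*-t)\}^{-1/2}$.*

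(b) *With $\perp$ denoting deletion of coordinate $a_*$, $|v^\perp(t)|_\infty\le2\ell u_*$ and $|v^\perp(t)^3|\le C\omega$.*

(c) *$v(t)$ is generic whenever $t$ is a multiple of $h$.*

*Moreover, $a_*$ maximizes $|g_a|$ with probability $Q(s)+o(1)$.*

*Proof. Step 1: Deleting the contenders.* Let $B=\{a:|g_a|\ge0.99\sqrt{2\ell}\}$, and let $R$ be its complement. W.h.p.,

$$|B|\le p^{0.02},\qquad |g|^2\sim p,\qquad \max_a|g_a|\sim\sqrt{2\ell},\qquad |v(0)^3|\le C/p.$$

Let $\bar v$ solve (6) using only the coordinates and columns in $R$, with $v^3$ replaced by $[v]_{20u_*}^3$. Start it at $g_R/\max(|g_R|,\sqrt p/2)$, and set $\bar v_B=0$. All times below are at most $1.01T$.

The modified field is odd and $C\ell/p$-Lipschitz on the unit ball, which is invariant. Its flow is therefore odd and $C$-Lipschitz. Its speed starts, and remains, at most $C\omega$. Hence $|\bar v(t)-\bar v(0)|\le C\ell^{-0.4}$, and the modified $Y$ has norm at most $C\omega$ along the path.

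Given $\Xi$ and $B$, the function $\eta_a(\bar v(t))$ is odd and $C\omega/\sqrt p$-Lipschitz in $g_R$. The coordinates of $g_R$ are independent truncated normals, each an odd 1-Lipschitz image of a standard normal. Gaussian concentration at integer times, followed by interpolation, gives w.h.p.

$$|\eta_a(\bar v(t))|\le C\omega\sqrt{\ell/p}=o(u_*^3)\qquad(a\in R).$$

Thus $|\bar v_a|$ grows at rate at most $\kappa|\bar v_a|^3+o(u_*^3)$ while it is below $20u_*$. Since $(0.99^{-2}-1.01)^{-1/2}<10$, it never reaches that level. The truncation is therefore inactive, and $|\bar v^3|\le C\omega$.

*Step 2: Restoring the contenders.* Put $\psi'(x)=\theta^{-1}1_{|x|<z}-1$ and

$$H(t)=(E_N-E)\,\xi\xi^T\psi'(\xi\cdot\bar v(\lfloor t\rfloor)).$$

Moving $\bar v$ by at most $2p^{-0.3}$ changes the event $\{|\xi\cdot\bar v|<z\}$ on a set of probability $O(p^{-0.29})$, by the Berry–Esseen and Hoeffding inequalities. Lemma 1(b) consequently gives

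$$\eta(v)=\eta(\bar v)+H(v-\bar v)+O(p^{-1.1}|v-\bar v|)\qquad\text{if }|v-\bar v|\le p^{-0.3}. \tag{7}$$

Write $\mu=v\cdot Y(v)$, $\bar\mu=\bar v\cdot Y(\bar v)$, and $\Pi=I-\bar v\bar v^T$. Let $J(t,t')$ be the propagator of the linear equation on $\mathbb R^R$ with matrix

$$L=\Pi\{3\kappa\operatorname{diag}(\bar v^2)+H_{RR}\}-\bar\mu I-\bar v\,Y_R(\bar v)^T.$$

Since $|L|\le C\ell/p$, we have $|J|\le C$.

Condition on $g$ and the columns in $R$. These determine $\bar v$ and $J$, while the columns in $B$ remain independent signs. Hoeffding's inequality gives w.h.p. the bound $C\sqrt{\ell/N}\preceq p^{-1.5}$ for all entries of $\eta_B(\bar v)$, all entries of $J(t,t')\Pi(t')H_{RB}(t')$, and all off-diagonal entries of $H_{BB}$. The diagonal entries of $H$ are equal to one another, because $\xi(a)^2=1$.

The entries of $H_{BR}(t)J(t,t')\Pi(t')H_{RB}(t')$ have the form $\mathbf C_a^TG\,\mathbf C_{a'}$. Here $G$ is fixed by the conditioning, has rank at most $p$, and has norm at most $C/N$. The Hanson–Wright inequality says that such a form deviates from its mean by more than $C(\sqrt x\,|G|_F+x|G|)$ with probability at most $2e^{-x}$ (Rudelson & Vershynin, 2013). So w.h.p. this matrix equals $K(t,t')I$ up to entries $\preceq p^{-2.5}$, where $K=\operatorname{tr}G$ and $|K|\le Cp/N$. All these bounds hold simultaneously in time, by a grid of mesh $N^{-2}$: $H$ is constant between integers and the other factors are Lipschitz.

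Put $U_B=|v_B|_\infty$. Decompose $\Delta=v_R-\bar v$ as $\Delta_1+\Delta_2$, where

$$\Delta_1(t)=\int_0^tJ(t,t')\Pi(t')H_{RB}(t')v_B(t')\,dt'.$$

Let $t_*$ be the first time at which one of the following occurs:

$$U_B=U_*,\qquad t=1.01T,\qquad \int_0^tU_B^2=\ell^2,\qquad |\Delta_2|=p^{-0.55}. \tag{8}$$

Up to that time $\int U_B\preceq p^{0.5}$, and therefore

$$|\Delta_1|\preceq p^{-0.49},\quad |\Delta_1|_\infty\preceq p^{-0.98},\quad |\Delta^2|\le Cp^{-1.1},\quad |v-\bar v|\le p^{-0.3},\quad \int|v-\bar v|\preceq p^{0.51}.$$

In particular, $|v_R|_\infty\le21u_*$ and $|v_R^3|\le C\omega$. With $\delta Y=Y_R(v)-Y_R(\bar v)$, subtracting the two flow equations gives

$$\dot\Delta=\Pi\,\delta Y-\bar\mu\Delta-\bar v(\Delta\cdot Y_R(\bar v))-\bar v\{v_B\cdot Y_B(v)+\Delta\cdot\delta Y\}-(\mu-\bar\mu)\Delta.$$

Use (7), the bound $|3\bar v\Delta^2+\Delta^3|\preceq p^{-1.6}$, and the bound $|\eta_B(v)|\preceq p^{-1.3}$. They yield

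$$|\dot\Delta-L\Delta-\Pi H_{RB}v_B|\preceq p^{-1.1}|v-\bar v|+p^{-1.6}+p^{0.02}U_B^4.$$

The integral of the right side is $\preceq p^{-0.59}$, and $|\Delta(0)|\preceq p^{-0.98}$. Hence $|\Delta_2|\preceq p^{-0.59}$, which excludes the last alternative in (8).

Substituting $\Delta_1+\Delta_2$ in (7), we obtain for $a\in B$

$$\dot v_a=\kappa v_a^3+c(t)v_a+\int_0^tK(t,t')v_a(t')\,dt'+\eta_a(\bar v(t))+e_a(t),\qquad \int|e_a|\preceq p^{-0.55}. \tag{9}$$

The coefficient $c(t)=H_{aa}-\mu$ and the kernel $K$ are the same for every $a$. Since $|\mu|\le C\omega+\kappa p^{0.02}U_B^4$, both $\int|\mu|$ and $\int|c(t)|$ are $O(\ell^{-0.4})$.

*Step 3: Growth of the contenders.* Put $\tau=t/T$, $\tau_*=t_*/T$, and $q_a=u_*^2/v_a^2$. Equation (9) becomes

$$\frac{dq_a}{d\tau}=-1-2Tc\,q_a-2q_a^{3/2}\Big\{\int_0^\tau T^2K\,q_a(\tau')^{-1/2}d\tau'+n_a\Big\}, \tag{10}$$

where $n_a=\operatorname{sgn}(g_a)\,T(\eta_a(\bar v)+e_a)/u_*$. The quantities $\int|Tc|\,d\tau$, $\sup T^2|K|$, and $\max_a\int|n_a|\,d\tau$ all tend to zero.

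As long as $q_a(\tau)\le2q_a(\tau')$ for all $\tau'\le\tau$, Eq. (10) shows that the total increase of $\log q_a$ is $o(1)$. By continuity this condition persists, and $v_a$ keeps its sign. Integrating (10) now gives, uniformly,

$$q_a(\tau)=(1+o(1))\{q_a(\tau_*)+\tau_*-\tau\}. \tag{11}$$

Since $\min_aq_a(0)=1+o(1)$, we obtain $\tau_*\le1+o(1)$. We also obtain $U_B\le(1+o(1))U(t)$, and hence $\int U_B^2\le C\ell$. Only the first alternative in (8) is left. Let $a_*$ be an index attaining it. Then (11) gives $\tau_*=1+o(1)$, and (a) is proved.

*Step 4: The winner.* Subtract (10) for two indices. The function $x^{3/2}y^{-1/2}$ is Lipschitz on the cone $0<x\le2y$. The terms containing $c$ and $K$ therefore change the difference by $o(1)\sup|q_a-q_{a'}|$. It follows that

$$\begin{aligned}(q_a-q_{a'})(\tau_*)={}&(q_a-q_{a'})(0)-2\int_0^{\tau_*}(q_a^{3/2}n_a-q_{a'}^{3/2}n_{a'})\,d\tau\\&+o(1)\Big\{|q_a-q_{a'}|(0)+\int_0^{\tau_*}(|n_a|+|n_{a'}|)\,d\tau\Big\}.\end{aligned} \tag{12}$$

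Choose $b_p$ with $\Pr(|Z|>b_p)=1/p$, and put $\chi_a=(g_a^2-b_p^2)/2$. The points $\chi_a$ converge to a Poisson process of intensity $e^{-x}dx$. The expected number of $a\in B$ with $\chi_a>-x$ is at most $Ce^x$. The ratio of $\ell(q_a-q_{a'})(0)$ to $\chi_{a'}-\chi_a$ lies in $[0.9,1.1]$ on $B$, and tends to one when both $\chi$'s are bounded.

By (2), $s$ is bounded. Under the conditioning of Step 2, the variables

$$I_a=(\ell/u_*)\int_0^{1.01T}|\eta_a(\bar v(t))|\,dt$$

thus have tails at most $2e^{-cx^2}$, by Hoeffding's and Jensen's inequalities. If $a_0$ maximizes $\chi_a$, then (12) gives

$$\ell(q_a-q_{a_0})(\tau_*)\ge0.8(\chi_{a_0}-\chi_a)-C(I_a+I_{a_0})-o(1).$$

The variables $\chi_{a_0},I_{a_0}$ are tight, and $\sum_je^{j-cj^2}$ converges. So, with probability tending to one as $p\to\infty$ and then $x\to\infty$, the left side exceeds one for every $a\in B$ with $\chi_a<-x$.

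For the remaining indices, whose number is tight, put $Z_a(t)=\operatorname{sgn}(g_a)\sqrt N\,\eta_a(\bar v(t))/\sigma$. Since $\bar v(0)$ depends only on $g$, the central limit theorem makes the $Z_a=Z_a(0)$ asymptotically independent standard normals, independent of $g$. The conditional variance of $Z_a(t)-Z_a$ is at most $C|\bar v(t)-\bar v(0)|^2=o(1)$. For these indices $q_a(\tau)=1-\tau+o(1)$. Finally,

$$2\ell\,\frac{T\sigma}{u_*\sqrt N}\int_0^1(1-\tau)^{3/2}d\tau=s.$$

Equation (12) therefore becomes, with an error tending to zero in probability,

$$\ell(q_a-q_{a'})(\tau_*)=(\chi_{a'}+sZ_{a'})-(\chi_a+sZ_a)+o(1). \tag{13}$$

Pass to a subsequence on which $s$ converges. The limiting scores are almost surely distinct. Hence w.h.p. $q_a(\tau_*)\ge\ell^{-2}$ for all $a\in B$ other than $a_*$. Together with (11) and Step 2, this proves (b).

Consider a limiting point at $x$ with normal mark $Z$. The number of points that beat it in position or in score is Poisson with mean

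$$e^{-x}E_{Z'}\max(1,e^{s(Z'-Z)})=e^{-x}\{\Phi(Z)+e^{s^2/2-sZ}\Phi(s-Z)\}. \tag{14}$$

Integrate the probability that there are none against $e^{-x}dx$ and the law of $Z$. The result is $Q(s)$.

*Step 5: Genericity.* Fix $\Xi$. The divergence of $V$ on the sphere is at most $C(1+p\omega+p|\mu|)$ in magnitude. Liouville's formula holds almost everywhere for Lipschitz fields. Thus, on the initial points with $\int_0^t|\mu|\le\ell^{-0.3}$, the injective time-$t$ map has Jacobian at least $e^{-o(p)}$. By Lemma 2(a), those among them with nongeneric image have measure at most $e^{-cp+o(p)}$. Sum over the $O(p)$ multiples of $h$, and recall the bound on $\int|\mu|$ from Step 2. Q.E.D.

## Categorization by the BSB Model

Write $\mathbf X_0=\mathbf G/|\mathbf G|$ with $\mathbf G$ standard normal, and take

$$g=\Gamma^{-1/2}\Xi^T\mathbf G/\sqrt N.$$

Given $\Xi$, this vector is standard normal. The overlaps $\mathbf C_a\cdot\mathbf X_0$ are proportional to $\Gamma^{1/2}g=g+O(\omega\sqrt p)$. The gap between the two largest $|g_a|$ is of order $\ell^{-1/2}$ in probability. So w.h.p. the nearest learned vertex is $\operatorname{sgn}(g_{a_0})\mathbf C_{a_0}$, where $a_0$ maximizes $|g_a|$. Likewise $|u_0-v(0)|\le C\omega$, and $r_0\sim\sqrt p/N$.

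Put $\Lambda(\rho)=\theta^{-1}\Pr(|Z|<\theta/\rho)$, so that $E\,Zf(\rho Z)=\rho\Lambda(\rho)$. This function decreases strictly, with $\Lambda(r)=1$ and $r\Lambda'(r)=-3\kappa\in(-1,0)$. Recent motion is measured by

$$w_k=\lambda^k+\sum_{j=1}^k\lambda^{k-j}|m_j-m_{j-1}|.$$

**LEMMA 4.** *W.h.p. there is $k_1=O(\ell)$ with $\lambda^{k_1}\le p^{-2}$ and $|m_{k_1}-rv(0)|+w_{k_1}\le Cp^{-0.99}$. Also $|m_k|_\infty\le Cu_*$ for $k\le k_1$.*

*Proof.* Write $v=v(0)$. Gaussian tail bounds give $|\mathbf X_0|_\infty=o(1)$ and $|\Xi u_0|_\infty\le C\sqrt\ell$. Hence no clipping occurs up to the first time $k_0=O(\ell)$ at which $r_{k_0}=(\lambda+\gamma)^{k_0}r_0\ge1/\ell$. At that time $\|\mathbf X_{k_0}-S(r_{k_0}\Xi v)\|\le C\omega$.

Define scalar functions by

$$F_{k_0}(x)=S(r_{k_0}x),\qquad \rho_k=E\,ZF_k(Z),\qquad F_{k+1}(x)=S(\lambda F_k(x)+\gamma\rho_kx).$$

Each is odd, and is nondecreasing and concave for $x\ge0$. For such $x$, induction gives

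$$\lambda F_k(x)+hf(\rho_kx)\le F_{k+1}(x)\le f(rx).$$

Thus $\rho_k+h\rho_k(\Lambda(\rho_k)-1)\le\rho_{k+1}\le r$. After $O(\log\ell)$ steps, $\rho_k$ approaches $r$ geometrically.

Each $F_k$ is a positive mixture of the functions $[\,\cdot\,]_b$, of total mass $F_k'(0)\le r/\theta$. Lemmas 1(b) and 2(b) therefore give $|M(F_k(\Xi v))-\rho_kv|\le C\omega$.

Let $\mathbf e_k=\mathbf X_k-F_k(\Xi v)$. Then $\mathbf e_{k+1}=\Theta_k(W\mathbf e_k+\mathbf e'_k)$, where $\|\mathbf e'_k\|\le C\omega$ and $\Theta_k$ is a diagonal matrix of difference quotients of $S$. Since $|W^{1/2}\Theta_kW^{1/2}|=|\Theta_k^{1/2}W\Theta_k^{1/2}|$,

$$\|W^{1/2}\mathbf e_{k+1}\|\le(\lambda+\gamma|P\Theta_kP|)\,\|W^{1/2}\mathbf e_k\|+C\omega. \tag{15}$$

Fix $\epsilon>0$. After $O(\log\ell)$ steps, $\lambda F_k(x)+\gamma\rho_kx\ge1+c\epsilon$ for $x\ge z+\epsilon$. From then on, while $\|W^{1/2}\mathbf e_k\|\le p^{-1/2}$, the matrix $\Theta_k$ is supported on the neurons with $|\xi_i\cdot v|<z+\epsilon$ and on $o(N)$ others.

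Majorize the indicator of $|x|<z+\epsilon$ by a smooth even function $G\le1$, nonincreasing for $x\ge0$ and zero beyond $z+2\epsilon$. By Taylor's formula and the central limit theorem, the off-diagonal entries of $E\,\xi\xi^TG(\xi\cdot v)$ are uniformly $v_av_{a'}(EG''(Z)+o(1))$. Here $EG''(Z)=E\,ZG'(Z)\le0$. The diagonal entries are at most $\theta+C\epsilon$. Lemma 1(b) and (4) now give $|P\Theta_kP|\le\theta+C\epsilon$.

Since $\lambda+\gamma\theta=1$, the factor in (15) is at most $1+C\epsilon$, except during $O(\log\ell)$ steps when it is at most $C$. Take $k_1=k_0+\lceil C_1\ell\rceil$. Choose $C_1$ so that $\lambda^{C_1\ell/2}\le p^{-2}$, and so that $r-\rho_k\le1/p$ on the second half of this interval. Then choose $\epsilon$ so small that (15) yields $|m_k-\rho_kv|\le p^{-0.99}$ throughout. Q.E.D.

**LEMMA 5.** *For a suitable constant $c_1>0$, put $\delta_k=|r_k-r|+c_1w_k$. Let $k\ge1$, and let $u_k$ lie within $d$ of a generic vector. If $\delta_k$, $d$, and $|u_k|_\infty$ are below a small constant, then*

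$$\delta_{k+1}\le(1-c)\delta_k+C(|u_k^3|+\omega), \tag{16}$$

$$|u_{k+1}-u_k-hV(u_k)|\le C\big(\delta_k+|u_k|_\infty^2+d/\sqrt p+\ell/p\big)^{1.99}. \tag{17}$$

*Proof.* The vector $W\mathbf X_{k-1}-\mathbf X_k$ is an outward normal to the box at $\mathbf X_k$. Adding $1/h$ times this vector to $\mathbf X_k$ and clipping therefore returns $\mathbf X_k$. That is,

$$\mathbf X_k=f(\Xi m_k+\zeta_k),\qquad \zeta_k=-\Xi(m_k-m_{k-1})-(\lambda/\gamma)(\mathbf X_k-\mathbf X_{k-1}). \tag{18}$$

Because $S$ is 1-Lipschitz,

$$|\zeta_k(i)|\le C\lambda^k+\sum_{j=1}^k\lambda^{k-j}|\xi_i\cdot(m_j-m_{j-1})|. \tag{19}$$

Put $D_k=\mathbf X_{k+1}-\lambda\mathbf X_k-hf(\Xi m_k)$. Its $i$th entry vanishes unless $|\xi_i\cdot m_k|>\theta$ and $\mathbf X_k(i)\ne f(\xi_i\cdot m_k)$. In that case it has magnitude at most $|\mathbf X_k(i)-f(\xi_i\cdot m_k)|$. By (18),

$$|D_k(i)|\le\theta^{-1}|\zeta_k(i)|\;1\big\{\big||\xi_i\cdot m_k|-\theta\big|\le|\zeta_k(i)|\big\}. \tag{20}$$

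For $b\ge1$, Eq. (19) and Lemma 1(a) give $|\zeta_k(i)|\le Cw_k(b+\zeta'(i))$, with $\zeta'\ge0$ and $\|\zeta'\|\le C(e^{-b^2/4}+\ell/p)$. Thus $|D_k(i)|\le Cw_k(b1_\Omega(\xi_i)+\zeta'(i))$, where $\Omega$ is the event that $|\xi\cdot m_k|$ lies within $Cbw_k$ of $\theta$.

Put $x=w_k+d/\sqrt p+\ell/p$. By Lemmas 1(b) and 2(c), $E_N1_\Omega\le Cbx$. Pair $D_k$ with $\Xi w$ for a unit vector $w$, and split $|\xi\cdot w|$ at the level $b$. This gives $|M(D_k)|\le Cb^3w_k(x+e^{-b^2/4})$. Taking $b^2=4\log(1/x)$ yields

$$|M(D_k)|\le Cw_kx^{0.99}. \tag{21}$$

Now use the exact identity

$$m_{k+1}-m_k=h\Gamma^{-1}\{E\,\xi f(\xi\cdot m_k)-m_k+r\eta(m_k/r)\}+M(D_k).$$

Lemma 2(b) applies, since $f(\xi\cdot m_k)=(r_k/\theta)[\xi\cdot u_k]_{\theta/r_k}$. With $\beta=|u_k^3|+\omega$, it gives

$$|r_{k+1}-r|\le(1-2h\kappa)|r_k-r|+C\beta+|M(D_k)|,$$

$$w_{k+1}\le\lambda w_k+C(|r_k-r|+\beta)+|M(D_k)|.$$

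Choose $c_1$ small, and then absorb (21) by the smallness of $x$. This proves (16).

The same identity shows that $m_{k+1}/r_k$ equals $(1+\alpha)u_k+hV(u_k)$, for a scalar $\alpha=O(\delta_k+\beta)$, up to an error bounded by

$$C\{(\delta_k+\beta)\beta+|u_k|_\infty^4+d^2/p+|M(D_k)|\}.$$

Normalize, using $V(u_k)\perp u_k$, $|V(u_k)|\le C\beta$, and $\beta\le|u_k|_\infty^2+\omega$. This proves (17). Q.E.D.

**LEMMA 6.** *For each sufficiently small fixed $\epsilon>0$, w.h.p. there is $k_3=(1+o(1))T/h$ such that*

$$\operatorname{sgn}(g_{a_*})u_{k_3}(a_*)\in[\epsilon,2\epsilon],\qquad \delta_{k_3}\le C\epsilon^3,\qquad \bar m_{k_3}\le p^{-0.35}.$$

*Here $\bar m_k=\max\{|m_j(a)|:j\le k,\ a\ne a_*\}$, and $C$ does not depend on $\epsilon$.*

*Proof. Step 1: Following the flow.* Put $t_k=h(k-k_1)$, $U_k=U(t_k)$, and $d_k=|u_k-v(t_k)|$. Let $k_2$ be the last $k$ with $t_k\le t_*$. Note that $\dot U=\kappa U^3$ and $U(0)\sim u_*$. We prove by induction that

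$$d_k\le p^{0.54}U_k^3\le p^{-0.1}U_k\qquad(k_1\le k\le k_2). \tag{22}$$

Lemma 4 starts the induction. While (22) holds, Lemma 5 applies with the generic vector $v(t_k)$. Equation (16) gives $\delta_k\le Cp^{0.01}U_k^2$, so the error in (17) is at most $Cp^{0.03}U_k^4$. By Lemma 3(a,b), the error of one Euler step for (6) is $O(U_k^4)$. Also

$$V(u)-V(v)=(I-uu^T)(Y(u)-Y(v))+(vv^T-uu^T)Y(v),$$

and $|Y(v(t_k))|\le C(\omega+U_k^3)$. Hence

$$d_{k+1}\le\{1+(3+o(1))h\kappa U_k^2+Cu_*^2\}\,d_k+Cp^{0.03}U_k^4.$$

The product of the factors from step $j$ to step $k$ is at most $p^{o(1)}(U_k/U_j)^3$, and $\sum_jU_j\le C\sqrt p$. Therefore $d_k\le p^{o(1)}U_k^3(p^{0.51}+p^{0.53})$, which closes the induction.

Put $y_k=\operatorname{sgn}(g_{a_*})u_k(a_*)$. Lemma 3(b), (16), and (22) now give

$$y_{k_2}\sim U_*,\qquad \delta_{k_2}\le CU_*^3,\qquad \bar m_{k_2}\le Cp^{-0.42}.$$

*Step 2: Amplifying the winner.* Fix the generic vector $v=v(t_{k_2})$. Until $y_k$ reaches $\epsilon$, we maintain that $y_k$ increases, that $\delta_k\le Cy_k^3$, and that $|u_k^\perp-v^\perp|\le y_k/4$.

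Since $\omega=o(U_*^3)$, these conditions imply

$$|u_k^\perp|_6\le C\omega^{1/3}+y_k/4\le y_k/3,\qquad |u_k-v|\le3y_k.$$

Consequently $|(u_k^\perp)^3|$ and $|u_k^\perp|_4^4$ are at most $y_k^3/27$, and the error in (17) is $O(y_k^{3.98})$. For small $\epsilon$, this gives

$$\tfrac12h\kappa y_k^3\le y_{k+1}-y_k\le2h\kappa y_k^3,\qquad |u_{k+1}^\perp-u_k^\perp|\le\tfrac18h\kappa y_k^3.$$

Together with (16), these bounds preserve the three conditions. So $y_k$ first reaches $\epsilon$ at a time $k_3=k_2+O(p^{0.64})$, and $\sum_{k_2\le k<k_3}y_k^{2.5}\le C$.

*Step 3: The other coordinates.* By Lemma 1(c), for $k\ge k_1$,

$$m_k(a)=E\,\xi(a)x_k(\xi)+O(\ell^2/p). \tag{23}$$

Put $D(\xi)=x_{k+1}(\xi)-\lambda x_k(\xi)-hf(\xi\cdot m_k)$. The derivation of (19) and (20) applies to $D(\xi)$. The right side of (19), as a function of $\xi$, has $L^9$ norm at most $Cw_k$. Splitting at $w_k^{0.9}$ and using Lemma 2(c) gives, for $k_2\le k<k_3$,

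$$\Pr(D\ne0)\le C(w_k^{0.9}+y_k/\sqrt p+1/p)\le Cy_k^{2.5}.$$

For $a\ne a_*$, reversing $\xi(a)$ changes $D$ by at most $C\bar m_k$. Hence $|E\,\xi(a)D|\le C\bar m_ky_k^{2.5}$. Lemma 2(b) gives

$$E\,\xi(a)f(\xi\cdot m_k)=m_k(a)\{1+O(y_k^3+\bar m_k^2)\}+O(1/p).$$

Equation (23) therefore yields

$$\bar m_{k+1}\le\bar m_k(1+Cy_k^{2.5}+C\bar m_k^2)+C\ell^2/p.$$

Iteration over $O(p^{0.64})$ steps gives $\bar m_{k_3}\preceq p^{-0.36}$. Q.E.D.

Energy descent now completes the argument.

**BSB Categorization Theorem.** *Consider Eq. (1) with $p$ independent uniform prototypes and an independent stimulus uniform on the unit sphere. Fix $0<\theta<1$ and $0<\gamma\le1/\theta$, and let $p\to\infty$ subject to (2).*

(i) *With probability tending to one, the trajectory reaches a learned vertex in finitely many iterations and remains there. This vertex is a global energy minimum.*

(ii) *The reaction time, divided by $p/(4\kappa\gamma\theta\log p)$, tends to one in probability.*

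(iii) *The trajectory ends at the nearest learned vertex with probability $Q(s)+o(1)$, where $s$ and $Q$ are defined in (3). Under (2), this probability tends to one if and only if $N\log p/p^3\to\infty$.*

*Proof.* By symmetry, suppose $g_{a_*}>0$. Put

$$\mathcal E(\mathbf X)=\tfrac12(\theta\|\mathbf X\|^2-\|P\mathbf X\|^2),\qquad F(y)=\max_{|x|\le1}(xy-\theta x^2/2),$$

$$\mathcal H_N(m)=\tfrac12\|\Xi m\|^2-E_NF(\xi\cdot m).$$

Here $\mathcal E$ is Golden's energy divided by $N$, and $F'=f$. The definition of $F$ gives $\mathcal E(\mathbf X)\ge\mathcal H_N(M(\mathbf X))$ on the box. Since $f$ is $1/\theta$-Lipschitz, (18) and (19) give

$$\mathcal E(\mathbf X_k)\le\mathcal H_N(m_k)+\|\zeta_k\|^2/(2\theta)\le\mathcal H_N(m_k)+Cw_k^2. \tag{24}$$

Because $W$ is positive semidefinite,

$$\gamma\{\mathcal E(\mathbf X)-\mathcal E(\mathbf X_k)\}\le\tfrac12\|\mathbf X-W\mathbf X_k\|^2-\tfrac12\|\mathbf X_k-W\mathbf X_k\|^2.$$

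The right side is minimized over the box at $\mathbf X_{k+1}$. Each step therefore lowers $\mathcal E$ by at least $\|\mathbf X_{k+1}-\mathbf X_k\|^2/(2\gamma)$, and $\mathcal E\le\mathcal E(\mathbf X_k)$ on the segment joining the two states.

By (23), $\bar m_{k+1}\le C\bar m_k+C\ell^2/p$. So $\bar m_k=o(1)$ for any fixed number of steps after $k_3$. For bounded $m$ with $|m^\perp|_\infty=o(1)$, put $\mu=m(a_*)$ and $\rho=|m^\perp|$. Lemma 1(b) and the central limit theorem give

$$\mathcal H_N(m)=\mathcal H(\mu,\rho)+o(1),\qquad \mathcal H(\mu,\rho)=\tfrac12(\mu^2+\rho^2)-EF(\mu+\rho Z).$$

They also show that $\partial_{a_*}\mathcal H_N$ and $m^\perp\cdot\nabla^\perp\mathcal H_N$ differ by $o(1)$ from $\partial_\mu\mathcal H$ and $\rho\,\partial_\rho\mathcal H$, respectively.

With $\Psi(\mu)=Ef(\mu+\rho Z)$, for $\rho>0$ we have

$$\partial_\mu\mathcal H=\mu-\Psi(\mu),\qquad \partial_\rho\mathcal H=\rho(1-\Psi'(\mu)),\qquad \Psi'(\mu)=\theta^{-1}\Pr(|\mu+\rho Z|<\theta).$$

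The function $\Psi'$ decreases strictly in $|\mu|$, so $\Psi(\mu)/\mu>\Psi'(\mu)$ for $\mu\ne0$. The common zeros of $\partial_\mu\mathcal H$ and $\rho\,\partial_\rho\mathcal H$ in $\rho\ge0$ are therefore $(0,0)$, $(0,r)$, and $(\pm1,0)$. On the line $\mu=0$, the minimum of $\mathcal H$ is at $\rho=r$.

Along a circle $\mu^2+\rho^2=\text{constant}$, the derivative of $\mathcal H$ with respect to $\mu$ is $\mu\Psi'(\mu)-\Psi(\mu)$. Since $\Psi'''(0)<0$, this is at most $-c\mu^3$ for $\mu>0$ near $(0,r)$. Lemma 6 and (24) give

$$\mathcal E(\mathbf X_{k_3})\le\mathcal H(0,r)-c\epsilon^4+C\epsilon^6+o(1).$$

Fix $\epsilon$ so that the right side is below $\mathcal H(0,r)$ by a constant. For any fixed number $j$ of further steps, the states and the segments between them then have $\mu$ bounded away from zero, by a bound independent of $j$. In particular, $\mu$ stays positive.

One of those steps has $\|\mathbf X_k-\mathbf X_{k-1}\|\le C/\sqrt j$. By (18), it has $\|\mathbf X_k-f(\Xi m_k)\|\le C/\sqrt j$, and hence $|\nabla\mathcal H_N(m_k)|\le C/\sqrt j$. For large fixed $j$, compactness forces $(\mu,\rho)$ close to $(1,0)$. Thus $\|\mathbf X_k-\mathbf C_{a_*}\|$ falls below any prescribed constant.

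Put $\mathbf e_k=\mathbf X_k-\mathbf C_{a_*}$. Since $W\mathbf C_{a_*}=(1+\gamma(1-\theta))\mathbf C_{a_*}$,

$$|\mathbf e_{k+1}(i)|\le\{|(W\mathbf e_k)(i)|-\gamma(1-\theta)\}_+.$$

So $\mathbf e_{k+1}$ has at most $CN\|\mathbf e_k\|^2$ nonzero entries. By (4), from then on $\|\mathbf e_k\|$ contracts by at least the factor $(1+\lambda)/2$ at each step. After $O(\log N)$ steps the bound on its support is less than one, and $\mathbf X_k=\mathbf C_{a_*}$.

This vertex is an eigenvector for the largest eigenvalue $1-\theta$ of $A$, so it is a global minimum (Golden, 1986, Proposition 1). This proves (i). The total time is $k_3+O(\ell)=(1+o(1))T/h$, which proves (ii).

Lemma 3 gives the probability in (iii). The function $Q$ is continuous, and (14) shows that $Q(0)=1$ and $Q(s)<1$ for $s>0$. Since $s$ is bounded, the last assertion follows. Q.E.D.

## Geometric Interpretation

Feedback first brings the overlap vector $m_k$ to a sphere of radius $r$, almost without turning it. If the prototypes had Gaussian entries, the averaged energy would be constant on this sphere. Binary entries add a weak quartic term that favors the coordinate axes, and hence the learned vertices. Nearly all of the reaction time is spent escaping along one of those axes.

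The finite number of neurons adds a fixed random field to this drift. By (13), the network selects the prototype with the largest value of $\chi_a+sZ_a$. The first term measures similarity to the stimulus, and the second is asymptotically an independent normal error. A choice rule of Thurstone's (1927) form thus arises from deterministic dynamics, with a variance determined by $p$, $N$, and $\theta$. The step size affects the reaction time but not the limiting choice probabilities.

By (14), $Q(s)\to0$ as $s\to\infty$. When $N$ is a small constant multiple of $p^3/\log p$, the model therefore finds a global minimum w.h.p. but seldom finds the nearest one.

## Some Comments Regarding Spurious Minima

The theorem holds even when learned vertices are a vanishing fraction of the attractors. The familiar three-way mixtures show this.

**Proposition 1.** *Assume (2) and $\theta<1/2$. W.h.p. all $8\binom p3$ vertices $\operatorname{sgn}(\pm\mathbf C_a\pm\mathbf C_{a'}\pm\mathbf C_{a''})$, with $a<a'<a''$, are distinct attracting equilibria, and none is a global minimum.*

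*Proof.* Let $\mathbf D_1,\mathbf D_2,\mathbf D_3$ be the signed prototypes and $\mathbf D$ their entrywise product. The mixture is $\mathbf X=(\mathbf D_1+\mathbf D_2+\mathbf D_3-\mathbf D)/2$. Hoeffding's inequality gives $|M(\mathbf D)|\le C\sqrt{p\ell/N}$ for all triples w.h.p. Hence $|P\mathbf D|_\infty\le Cp\sqrt{\ell/N}=o(1)$, and

$$\mathbf X(i)(A\mathbf X)(i)\ge\tfrac12-\theta-o(1)>0$$

for every $i$. A neighborhood of $\mathbf X$ is therefore mapped onto $\mathbf X$. The vector $M(\mathbf X)$ identifies the triple and its signs. Finally, $\|P\mathbf X\|^2=3/4+o(1)$, so the energy exceeds that of a learned vertex. Q.E.D.

The theorem does not cover zero decay, stimuli strong enough to saturate neurons at once, or $N=o(p^3/\log p)$. Without decay, an unsaturated neuron does not forget its past, and Lemma 5 would need a replacement. For smaller $N$, the point at which spurious minima begin to capture typical stimuli remains open.

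## REFERENCES

AMIT, D. J., GUTFREUND, H., & SOMPOLINSKY, H. (1985). Spin-glass models of neural networks. *Physical Review A*, **32**, 1007–1018.

ANDERSON, J. A. (1995). *An introduction to neural networks*. Cambridge, MA: MIT Press.

ANDERSON, J. A., SILVERSTEIN, J. W., RITZ, S. A., & JONES, R. S. (1977). Distinctive features, categorical perception, and probability learning: Some applications of a neural model. *Psychological Review*, **84**, 413–451.

BAI, Y., JIANG, Q., & SUN, J. (2019). Subgradient descent learns orthogonal dictionaries. *International Conference on Learning Representations*.

BEN AROUS, G., GERBELOT, C., & PICCOLO, V. (2024). *Stochastic gradient descent in high dimensions for multi-spiked tensor PCA*. Preprint.

BEN AROUS, G., GHEISSARI, R., & JAGANNATH, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research*, **22**(106), 1–51.

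BOUCHERON, S., LUGOSI, G., & MASSART, P. (2013). *Concentration inequalities*. Oxford: Oxford University Press.

CHEN, Y., CHI, Y., FAN, J., & MA, C. (2019). Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Mathematical Programming*, **176**, 5–37.

DEMBO, A. (1989). On the capacity of associative memories with linear threshold functions. *IEEE Transactions on Information Theory*, **35**, 709–720.

GILBOA, D., BUCHANAN, S., & WRIGHT, J. (2019). Efficient dictionary learning with gradient descent. *International Conference on Machine Learning*.

GINÉ, E., & GUILLOU, A. (2001). On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **37**, 503–522.

GOLDEN, R. M. (1986). The "Brain-State-in-a-Box" neural model is a gradient descent algorithm. *Journal of Mathematical Psychology*, **30**, 73–80.

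HALÁSZ, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, **8**, 197–211.

HYVÄRINEN, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks*, **10**, 626–634.

KANTER, I., & SOMPOLINSKY, H. (1987). Associative recall of memory without errors. *Physical Review A*, **35**, 380–392.

KLARTAG, B., & SODIN, S. (2012). Variations on the Berry–Esseen theorem. *Theory of Probability and Its Applications*, **56**, 403–419.

KOMLÓS, J., & PATURI, R. (1988). Convergence results in an associative memory model. *Neural Networks*, **1**, 239–250.

MARCUS, C. M., WAUGH, F. R., & WESTERVELT, R. M. (1990). Associative memory in an analog iterated-map neural network. *Physical Review A*, **41**, 3355–3364.

MCELIECE, R. J., POSNER, E. C., RODEMICH, E. R., & VENKATESH, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, **33**, 461–482.

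MÉZARD, M., PARISI, G., & VIRASORO, M. A. (1987). *Spin glass theory and beyond*. Singapore: World Scientific.

RUDELSON, M., & VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, **18**(82), 1–9.

THURSTONE, L. L. (1927). A law of comparative judgment. *Psychological Review*, **34**, 273–286.
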